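\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\mathbb E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TT}{^\top}
\newcommand{\bone}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{The exact limit to precision in dense network disturbance models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbour and Reinert bounded the variance of unbiased estimators of the correlation~$\rho$ in the network disturbance model with normal errors, and deduced that $\rho$ cannot be estimated precisely on a dense network. We determine the best attainable precision exactly, as the network grows. The result covers all estimators, all uniformly dense networks, and all error laws with finite variance and finite standardized Fisher information~$J$. The model is shown to be asymptotically equivalent, in Le Cam's sense, to a normal model in which a fraction $1-1/J$ of the variance of each error is disclosed. This identifies the minimax risk, and we construct an estimator that attains it without knowing the error law. On quasirandom graphs of density~$p$, the data are worth one normal observation with mean~$\rho$ and variance $p/\{(1+J)(1-p)\}$.
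\end{abstract}

\noindent{\bf Keywords:} Network disturbance, dense graphs, asymptotic equivalence, minimax risk, adaptive estimation.

\medskip\noindent{\bf MSC subject classification:} 62B15; 62C20, 62M30, 91D30.

\section{Introduction}

Suppose that a response is recorded at each of the $n$ vertices of a network. In the {\it Network Disturbance Model\/} of Doreian \cite{Dor} (see also \cite{Ord}), the vector of responses is
\begin{equation}\label{model}
 y = X\beta+K_\rho^{-1}\nu,\qquad K_\rho := I-\rho W .
\end{equation}
The $n\times m$ design matrix~$X$ and the weight matrix~$W$ are known, $\beta$ and~$\rho$ are unknown, and the errors $\nu_1,\dots,\nu_n$ are independent and identically distributed, with mean zero. A common choice is $W=D^{-1}A$, where $A$ is the adjacency matrix and $D$ the diagonal matrix of degrees.

Maximum likelihood estimates of network correlation are known to be poor on dense networks \cite{MN,Smith}. Barbour and Reinert \cite{BR} traced this to a shortage of information. They showed that, for normal errors, an unbiased estimator of~$\rho$ has variance at least
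\begin{equation}\label{CR}
 \gamma_\rho^2 := 1/\Tr\{Z_\rho^2+Z_\rho Z_\rho\TT\},\qquad Z_\rho:=WK_\rho^{-1},
\end{equation}
which need not tend to zero when the weights are of order~$1/n$. This leaves open what the best precision actually is, what biased estimators can achieve, and what happens if the errors are not normal.

Sharp results are available when $\rho$ can be estimated consistently. Lee \cite{Lee} developed the asymptotics of the normal likelihood, and Robinson \cite{Rob} and Lee and Robinson \cite{LR} constructed efficient estimators for an unknown error law. The bias caused by fitting~$\beta$ is studied in~\cite{MH}. For the related linear-in-means model, Hayes and Levin \cite{HL} and Wang and Jadbabaie \cite{WJ} show how rates of estimation deteriorate as the degrees grow. On a dense network, however, there is no rate to be found. The risk stays of order one, and its value depends on the whole likelihood function, and not just on its behaviour near the true parameter. Limits of likelihood ratios and of experiments on dense graphs have been obtained for Ising models \cite{BM,XM,MBCB}. These are the closest precedents for our approach, but they involve no unknown error law.

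In this paper, we find the limit to precision in~\eqref{model} on dense networks. Section~\ref{details} introduces a normal model in which part of each error is observed. Our main result, Theorem~\ref{main} in Section~\ref{limit}, is that \eqref{model} is asymptotically equivalent to this model. The error law therefore affects the minimax risk only through its standardized Fisher information. We deduce a variance bound that, for normal errors, is strictly larger than~\eqref{CR}, and show that it is attained whenever the design accounts for the large scale structure of the network. For example, on the random graph $G(n,1/2)$ with normal errors and $\rho=1/2$, the bound \eqref{CR} tends to~$1/10$, whereas the smallest asymptotic variance is~$1/2$. Section~\ref{ML} gives the limit laws, on quasirandom graphs, of the maximum likelihood estimator and of the quadratic form estimator proposed in~\cite{BR}. In Section~\ref{adaptive}, we construct an estimator that attains the minimax risk without using the error law. Three lemmas are deferred to the Appendix.

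\section{Details of the model}\label{details}

Let $H_r$ be the orthogonal projection onto the column space of~$K_rX$, and put $H:=H_0$ and $H_*:=n^{-1}\bone\bone\TT$. The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Real functions act on vectors coordinatewise. The parameter~$\rho$ lies in a fixed compact interval $\Theta\subset(-1,1)$ of length $|\Theta|>0$. We let $n\to\infty$ under the following assumptions.

\begin{description}
\item[(A1)] $W_{ii}=0$, $W\bone=\bone$ and $0\le W_{ij}\le C/n$, for a fixed~$C$.
\item[(A2)] $X$ has fixed rank~$m$, its column space contains~$\bone$, and $\eta:=\max_i H_{ii}^{1/2}\to0$. Without loss of generality, $X\TT X=I$.
\item[(A3)] The law~$F$ of~$\nu_1$ is fixed. It has mean zero, variance $\sigma^2<\infty$ and an absolutely continuous density~$f$, whose score $\phi:=-f'/f$ satisfies $\iota:=\ex\phi(\nu_1)^2<\infty$.
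\end{description}

Condition (A1) is the notion of uniform density used in~\cite{BR}. It holds for $W=D^{-1}A$ if all degrees are at least~$n/C$. Neither symmetry nor convergence of the networks is assumed. Integration by parts gives $\ex\phi(\nu_1)=0$ and $\ex\,\nu_1\phi(\nu_1)=1$. Hence the {\it standardized Fisher information\/}
\[
 J:=\sigma^2\iota
\]
is at least~$1$, with equality only for normal errors. For Laplace errors, $J=2$.

As in~\cite{BR}, every power $W^l$, $l\ge1$, has unit row sums and entries at most~$C/n$, so that
\begin{equation}\label{Zbound}
 |(Z_r)_{ij}|\le\frac{C}{n(1-|r|)},\qquad \|Z_r\|_F^2\le\frac{C}{(1-|r|)^2}.
\end{equation}
Thus $K_r$ and $K_r^{-1}=I+rZ_r$ have bounded operator norms, and $\log\det K_r=-\sum_l r^l\,\Tr\{W^l\}/l$ is bounded, uniformly for $r$ in compact subsets of $(-1,1)$.

Throughout, $c$ denotes a constant not depending on~$n$. Asymptotic statements hold along every sequence of parameter values in the compact sets concerned, and hence uniformly. For random vectors of fixed dimension, $S_n\approx S_n'$ means that both sequences are tight, and that $\ex g(S_n)-\ex g(S_n')\to0$ for all bounded continuous~$g$. By the Arzel\`a--Ascoli theorem, this convergence is uniform over any uniformly bounded family of functions that is equicontinuous on compact sets.

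\paragraph{Two experiments.}
Let $\cE_n(F)$ be the experiment, with parameter $\rho\in\Theta$, of observing the least squares residuals
\begin{equation}\label{delta}
 e:=(I-H)y=\nu+\delta,\qquad \delta:=-H\nu+\rho(I-H)Z_\rho\nu ,
\end{equation}
whose law does not involve~$\beta$. For the second experiment, take independent vectors
\[
 a\sim\cN\bigl(0,\sigma^2(1-1/J)I\bigr),\qquad b\sim\cN\bigl(0,(\sigma^2/J) I\bigr),
\]
and generate~$y$ from~\eqref{model} with $\nu=a+b$. Let $\cG_n(J)$ be the experiment of observing $e$ {\it together with\/}~$a$. Up to a change of scale, it does not depend on~$\sigma$.

We compare experiments by means of Le Cam's distance~$\Delta$. This is the supremum of the absolute difference between their Bayes risks, over all finitely supported priors, finite action sets and losses with values in~$[0,1]$. For dominated experiments on Euclidean spaces, the randomization theorem \cite{LC,Tor} states that $\Delta\to0$ if and only if each experiment can be turned into the other by a Markov kernel, free of the parameter, with total variation error tending to zero uniformly in the parameter.

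\paragraph{The likelihood in $\cG_n(J)$.}
Since $\sigma^2/J=1/\iota$, the density of~$y$ given~$a$, at the parameter $(r,\beta)$, is a constant multiple of
\begin{equation}\label{gdens}
 \det K_r\,\exp\{-\tfrac12\iota\,|K_r(y-X\beta)-a|^2\}.
\end{equation}
Integrating over~$\beta$ gives the density of~$e$ given~$a$, as in restricted maximum likelihood \cite{Har}. Put $v:=(I-H_*)(e-a)$, and note that $(I-H_r)\bone=0$. Up to a term free of~$r$, the log-likelihood is then
\begin{equation}\label{ell}
 \ell(r):=\kappa(r)-\tfrac12\iota\bigl\{|(I-H_r)(v-rWe)|^2-|v|^2\bigr\},
\end{equation}
where
\[
 \kappa(r):=\log\det K_r-\tfrac12\log\det(X\TT K_r\TT K_rX),\qquad \kappa'(r)=-\Tr\{(I-H_r)Z_r\}.
\]
With $x_r:=(X-rWX)\TT(v-rWe)$, the expression in braces in~\eqref{ell} equals
\begin{equation}\label{braces}
 -2r\,v\TT We+r^2|We|^2-x_r\TT(X\TT K_r\TT K_rX)^{-1}x_r .
\end{equation}
The data therefore enter only through the $4m+2$ numbers
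\begin{equation}\label{Sdef}
 S(v,e):=\bigl(v\TT We,\ |We|^2,\ X\TT v,\ (WX)\TT v,\ X\TT We,\ (WX)\TT We\bigr),
\end{equation}
and we also write $\ell(r)=\ell(r;S,\iota)$. This function is locally Lipschitz in $(S,\iota)$, uniformly in $r$ and~$n$. In $\cG_n(J)$, the first two components of~$S$ are quadratic forms in normal variables, and the others are linear forms. All of them have bounded means and variances, by~\eqref{Zbound}.

\section{The exact limit to precision}\label{limit}

\subsection{General theory}

Define
\[
 R_n(F):=\inf_{T}\ \sup_{\rho\in\Theta,\ \beta\in\mathbb R^m}\ex_{\rho,\beta}(T-\rho)^2,
\]
where $T$ ranges over all estimators based on~$y$, including those that use~$F$. Let $R_n^*(J)$ be the minimax mean squared error in~$\cG_n(J)$.

\begin{theorem}\label{main}
Under (A1)--(A3):
\begin{enumerate}
\item[(i)] $\Delta(\cE_n(F),\cG_n(J))\to0$;
\item[(ii)] $R_n(F)=R_n^*(J)+o(1)$;
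\item[(iii)] the estimator $\hat\rho$ in~\eqref{rhohat}, which uses only $y$, $W$, $X$ and~$\Theta$, satisfies
\[
 \sup_{\rho\in\Theta,\ \beta\in\mathbb R^m}\ex_{\rho,\beta}(\hat\rho-\rho)^2=R_n^*(J)+o(1).
\]
\end{enumerate}
\end{theorem}

Part (iii) is proved in Section~\ref{adaptive}.

\begin{proof}[Proof of (i) and (ii)]
We first compare the full data, $y$ in one model and $(y,a)$ in the other, for $\theta=(\rho,\beta)\in\Theta\times[-B,B]^m$, with $B$ fixed. In each model, take as reference measure the law at $\theta=0$, under which $y=\nu$. Write $K_\rho(y-X\beta)=y-t$, where $t:=\rho Wy+K_\rho X\beta$. By~\eqref{gdens}, the log-likelihood ratio in the normal model is
\begin{equation}\label{LR}
 \log L_n'(\theta)=\log\det K_\rho+\iota\,(y-a)\TT t-\tfrac12\iota|t|^2 .
\end{equation}
Under the reference measure, $y-a=b$, and \eqref{LR} is an affine function $\lambda_n(\theta,\cdot)$ of $S(b,\nu)$, with bounded coefficients. Under~$\theta$, we have $t=X\beta+\rho Z_\rho\nu$ and $y-a=b+t$, so that $\ex_\theta|\log L_n'(\theta)|$ is bounded. This expectation equals $\ex_0\{L_n'(\theta)|\log L_n'(\theta)|\}$, and hence the $L_n'(\theta)$ are uniformly integrable.

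For errors with law~$F$, Lemma~\ref{expansion} shows that the log-likelihood ratio is
\[
 \lambda_n\bigl(\theta,S(\phi(\nu)/\iota,\nu)\bigr)+o_P(1),
\]
with the same function~$\lambda_n$. The pair $(\nu_i,\phi(\nu_i)/\iota)$ has variances $\sigma^2$ and~$1/\iota$ and covariance~$1/\iota$, as does the normal pair $(a_i+b_i,b_i)$. By Lemma~\ref{flat}(d), the two versions of~$S$ are related by~$\approx$. Lemma~\ref{compare} now shows that the Bayes risks for the full data differ by~$o(1)$, uniformly over priors on $\Theta\times[-B,B]^m$ and losses in~$[0,1]$.

To remove~$\beta$, we use the averaging argument of Hunt and Stein. Observing~$y$ is the same as observing $e$ and $X\TT y=\beta+X\TT K_\rho^{-1}\nu$. Let $\beta$ be uniform on $[-B,B]^m$. Given the errors, $X\TT y$ is uniform on the translate of this cube by $X\TT K_\rho^{-1}\nu$, a vector of bounded expected length. Thus, in either model and for each~$\rho$,
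\begin{equation}\label{HS}
 \begin{minipage}{0.82\textwidth}
 replacing $X\TT y$ by an independent uniform point of the cube changes the law of the full data by at most $c/B$ in total variation,
 \end{minipage}
\end{equation}
with $c$ not depending on~$B$. It follows that $\limsup_n\Delta(\cE_n(F),\cG_n(J))\le 2c/B$, and $B\to\infty$ gives~(i).

For (ii), estimators may be taken to have values in~$\Theta$, so that the loss is bounded. By~\eqref{HS}, with $B\to\infty$, $R_n(F)$ equals the minimax risk in~$\cE_n(F)$. Now apply (i) and the randomization theorem.
\end{proof}

\paragraph{A sharper variance bound.}
Write $Q:=I-H_\rho$ and $Z:=Z_\rho$. The squared norm $|(I-H_r)(v-rWe)|^2$ in~\eqref{ell} is the minimum over~$\beta$ of $|K_r(y-X\beta)-a|^2$. At the true value $r=\rho$, the minimizer satisfies $K_\rho(y-X\beta)=a+Qb$. Differentiating in~$r$, we find the score in $\cG_n(J)$ to be
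\[
 \ell'(\rho)=\iota\, b\TT QZ(a+Qb)-\Tr\{QZ\}.
\]
It has mean zero and variance
\begin{equation}\label{info}
 \cI_n(\rho):=\Tr\{QZQ(Z+Z\TT)\}+(J-1)\Tr\{QZZ\TT\}\ \le\ \frac{(1+J)C}{(1-|\rho|)^2}.
\end{equation}
The van Trees inequality \cite{GL}, with the squared cosine prior on~$\Theta$, gives
\[
 R_n^*(J)\ge\Bigl\{\sup_{\rho\in\Theta}\cI_n(\rho)+4\pi^2/|\Theta|^2\Bigr\}^{-1}.
\]
Hence $R_n^*(J)$ is bounded away from zero, and the error terms in Theorem~\ref{main} are also small in relative terms. For estimators with vanishing bias, we have the following counterpart of~\eqref{CR}.

\begin{theorem}\label{variance}
Assume (A1)--(A3). Let $T_n$ be estimators such that, for each $r\in\Theta$, $\sup_\beta|\ex_{r,\beta}T_n-r|\to0$ and $\sup_{n,\beta}\ex_{r,\beta}T_n^2<\infty$. Then, for each $\rho\in\Theta$,
\[
 \liminf_{n\to\infty}\ \cI_n(\rho)\,\sup_\beta\mathrm{Var}_{\rho,\beta}\,T_n\ \ge\ 1 .
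\]
For normal errors, $\cI_n(\rho)\le\gamma_\rho^{-2}-2(1-\rho)^{-2}$.
\end{theorem}

\begin{proof}
By~\eqref{braces}, $|\ell'|$ and $|\ell''|$ are bounded on~$\Theta$ by $cY$, where $Y-1$ is a sum of a fixed number of absolute values of normal quadratic forms with bounded means and variances. Hence $\ex e^{\epsilon Y}$ is bounded for some $\epsilon>0$. Taylor's theorem then gives, for small~$h$ with $\rho+h\in\Theta$,
\[
 \ex_\rho\bigl(e^{\ell(\rho+h)-\ell(\rho)}-1\bigr)^2\le h^2\cI_n(\rho)+c|h|^3 .
\]
By \eqref{HS} with $B=n$, and by Theorem~\ref{main}(i), there is a randomized estimator~$T_n'$ in $\cG_n(J)$ whose law under each~$r$ is within $o(1)$, in total variation, of a mixture over~$\beta$ of the laws of~$T_n$. Truncate $T_n'$ at $\pm\Lambda$, with $\Lambda\ge1$. Its means under $\rho$ and $\rho+h$ then differ by $h+O(1/\Lambda)+o(1)$. Its variance under~$\rho$ is at most $V_n+o(1)$, where $V_n:=\sup_\beta\mathrm{Var}_{\rho,\beta}T_n$. Apply the Cauchy--Schwarz inequality, as in~\cite{CRo}, and let first $n$ and then~$\Lambda$ tend to infinity. This gives
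\[
 h^2\le\liminf_n V_n\{h^2\cI_n(\rho)+c|h|^3\}.
\]
Since $V_n$ is bounded, the first assertion follows as $h\to0$.

For the second, put $\Sigma:=(Z+Z\TT)/2$. Then $\gamma_\rho^{-2}=2\|\Sigma\|_F^2$ and, if $J=1$, $\cI_n(\rho)=2\|Q\Sigma Q\|_F^2$. Because $QH_*=0$, we have $\|\Sigma\|_F^2\ge\|Q\Sigma Q\|_F^2+\|H_*\Sigma H_*\|_F^2$, and $H_*\Sigma H_*=H_*/(1-\rho)$.
\end{proof}

The supremum over~$\beta$ is immaterial for estimators that depend only on~$e$, such as both of those studied in~\cite{BR}. For $J=1$, \eqref{info} is the usual information of the restricted likelihood. It occurs in \cite{BR}, as $\tau_0^2/4$, in an approximate analysis of maximum likelihood.

\subsection{When the design accounts for the network structure}

The comparison experiment simplifies if $N:=(I-H)W$ has small operator norm.

\begin{theorem}\label{normal}
Assume (A1)--(A3), and suppose that $\|N\|\to0$ and
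\[
 \Tr\{N^2\}+J\,\Tr\{NN\TT\}\to\cI>0 .
\]
Then $\cI_n(\rho)\to\cI$, and $\cE_n(F)$ converges in the distance~$\Delta$ to the experiment of observing a single variable $\xi\sim\cN(\rho,1/\cI)$, $\rho\in\Theta$. In particular, $R_n(F)$ converges to the minimax risk for this bounded normal mean.
\end{theorem}

\begin{proof}
We work in $\cG_n(J)$. The product of $N$ or~$N\TT$ with a matrix of bounded Frobenius norm tends to zero in Frobenius norm. A normal bilinear form with such a product as its matrix therefore equals its mean, up to~$o_P(1)$. The product of $N$ or $N\TT$ with two matrices of bounded Frobenius norm has trace~$o(1)$. Also, $(I-H)K_rX=-rNX$, and so $\|H_r-H\|_F\to0$.

It follows that $QZ-N$ and $QZQ-N$ tend to zero in Frobenius norm, which gives $\cI_n(\rho)\to\cI$. Using $K_r^{-1}=I+rW+r^2WZ_r$ and $W=N+HW$, we also have
\[
 \kappa'(r)=-\Tr\{NK_r^{-1}\}+o(1)=-\Tr\{N\}-r\Tr\{N^2\}+o(1).
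\]
Next, $\delta=-H\nu+\rho N\nu+\rho^2NZ\nu$ and $HN=0$. Thus, up to terms that are~$o_P(1)$,
\[
 \iota\, b\TT N\delta=\rho\,\Tr\{N^2\},\qquad \iota\,\delta\TT N\nu=\rho J\,\Tr\{NN\TT\},\qquad \delta\TT N\delta=0,
\]
and $\iota|Ne|^2=J\,\Tr\{NN\TT\}$. Since $v\TT Ne=(b+\delta)\TT N(\nu+\delta)$, we obtain
\begin{equation}\label{xin}
 \xi_n:=\frac{\iota\,v\TT Ne-\Tr\{N\}}{\Tr\{N^2\}+\iota|Ne|^2}
 =\rho+\frac{\iota\, b\TT N\nu-\Tr\{N\}}{\cI}+o_P(1).
\end{equation}
The last numerator is a centred quadratic form in normal variables, with variance $\Tr\{N^2\}+J\,\Tr\{NN\TT\}$, whose eigenvalues tend to zero uniformly. Diagonalizing it shows that $\xi_n$ converges in distribution to $\cN(\rho,1/\cI)$.

Finally, $v-rWe$ is centred, and its covariance matrix has bounded norm. Replacing $H_r$ by~$H$ in~\eqref{ell} therefore causes an error~$o_P(1)$, and
\begin{equation}\label{quad}
 \ell(r)-\ell(0)=\cI\,(r\xi_n-r^2/2)+o_P(1).
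\end{equation}
The supremum of the error over~$r$ is also $o_P(1)$, because $\sup_r|\ell'(r)|=O_P(1)$. The main term is the log-likelihood ratio for~$\xi$, evaluated at~$\xi_n$. Lemma~\ref{compare}, with reference value $\rho=0$, and Theorem~\ref{main} complete the proof.
\end{proof}

An information of the same form, combining two traces with weights $1$ and~$J$, arises in the consistent regime \cite{LR}. Corollary~\ref{attain} below shows that the variance $1/\cI$ is attained.

\medskip\noindent{\bf Example 1.}
Let $W=D^{-1}A$ for undirected graphs whose degrees are at least~$n/C$, and which are quasirandom with density $0<p<1$, in the sense that $\|A-p\bone\bone\TT\|=o(n)$. This holds almost surely for $G(n,p)$. Then $\sum_i(\deg(i)-np)^2=o(n^3)$. Hence $\|W-H_*\|\to0$, and both $\Tr\{W^2\}$ and $\Tr\{WW\TT\}$ tend to~$1/p$. For any design satisfying (A2), $\|N-(W-H_*)\|_F\to0$, and so Theorem~\ref{normal} applies, with
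\begin{equation}\label{qr}
 \frac1{\cI}=\frac{p}{(1+J)(1-p)} .
\end{equation}
On the other hand, $\|Z_\rho-N-H_*/(1-\rho)\|_F\to0$, which gives
\[
 \gamma_\rho^{-2}\to\frac{2(1-p)}p+\frac2{(1-\rho)^2}.
\]
For normal errors, \eqref{CR} is thus too small by the factor $1+p/\{(1-p)(1-\rho)^2\}$, which can be arbitrarily large.

\medskip\noindent{\bf Example 2.}
Take two classes of equal size, with independent edges having probability $p_1\in(0,1)$ within classes and $p_2\in(0,1)$ between them. Let $W=D^{-1}A$, and let $X$ include the class contrast. Almost surely, all degrees are asymptotic to $d:=n(p_1+p_2)/2$, and $\|A-\ex A\|=o(n)$. Hence $\|N-(A-\ex A)/d\|_F\to0$, and
\[
 \cI=2(1+J)\,\frac{p_1(1-p_1)+p_2(1-p_2)}{(p_1+p_2)^2}.
\]
Model $M2$ of \cite{BR} has $J=1$, $p_1=2p(1-p)$ and $p_2=p$. In the following table, the first two rows are taken from Table~2 of that paper, in which $n=100$ and $\rho=0.1$.
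\begin{center}
\begin{tabular}{l|ccc}
$p$ & 0.05 & 0.1 & 0.2\\ \hline
lower bound $\gamma_\rho$ & 0.18 & 0.26 & 0.35\\
simulated standard error, quadratic form estimator & 0.21 & 0.29 & 0.42\\
$\cI^{-1/2}$ & 0.20 & 0.29 & 0.42
\end{tabular}
\end{center}

\noindent{\bf Example 3.}
Without the condition $\|N\|\to0$, the limit need not be a normal shift. Let the graph consist of a fixed number $q\ge2$ of disjoint cliques of equal size, with $W=D^{-1}A$, and fit only an overall mean. Then $W=P-(I-P)/(n/q-1)$, where $P$ is the projection onto the clique indicators. Here $x_r=0$ and $\kappa(r)=(q-1)\log(1-r)+qr+o(1)$. At $\rho=0$, the law of large numbers gives $\iota\,v\TT We=\iota\,v\TT Pe-q+o_P(1)$, and so
\[
 \ell(r)=(q-1)\log(1-r)+\iota r\,v\TT Pe-\tfrac12\iota r^2|Pe|^2+o_P(1).
\]
By Lemma~\ref{compare} and Theorem~\ref{main}, the limit experiment consists of just $q-1$ independent pairs $(a_l,(a_l+b_l)/(1-\rho))$.

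\section{Maximum likelihood estimation}\label{ML}

Suppose in this section that the errors are normal, so that $a=0$, $v=e$ and $\iota=\sigma^{-2}$. Put $z_r:=(I-H_r)K_ry$. The maximum likelihood estimator $\hat\rho_{\rm ML}$ maximizes $\log\det K_r-\frac n2\log|z_r|^2$ over~$\Theta$. The quadratic form estimator of \cite{BR} is based on
\[
 U(r):=z_r\TT Wz_r+n^{-1}|z_r|^2\,\Tr\{H_rW\},
\]
and we let $\hat\rho_W$ minimize $|U(r)|$ over~$\Theta$. Write $[x]_\Theta$ for the point of~$\Theta$ nearest to~$x$.

\begin{corollary}
In Example~1, with normal errors, let $\xi\sim\cN(\rho,s^2)$, where $s^2:=p/\{2(1-p)\}$. Then, in distribution,
\[
 \hat\rho_W\to[\xi]_\Theta,\qquad
 \hat\rho_{\rm ML}\to\Bigl[\tfrac12\bigl(1+\xi-\sqrt{(1-\xi)^2+4s^2}\,\bigr)\Bigr]_\Theta .
\]
\end{corollary}

\begin{proof}
The difference $|z_r|^2-|e|^2$ is given by~\eqref{braces}, and is $O_P(1)$ uniformly in~$r$, while $|e|^2/n\to\sigma^2$ in probability. Up to a term free of~$r$, the function maximized by $\hat\rho_{\rm ML}$ is therefore
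\[
 \ell(r)+\tfrac12\log\det(X\TT K_r\TT K_rX)+o_P(1),
\]
uniformly in~$r$. Since $\|W-H_*\|\to0$, the determinant tends to $(1-r)^2$. By~\eqref{quad}, the function can thus be replaced by $-(r-\xi_n)^2/(2s^2)+\log(1-r)$, with uniform error~$o_P(1)$. This is strictly concave, and is maximal on $r<1$ where $(\xi_n-r)(1-r)=s^2$. The second limit follows.

For the first, $z_r=e-rWe-K_rX(X\TT K_r\TT K_rX)^{-1}x_r$. Hence $|z_r-e|$ and $|dz_r/dr|$ are uniformly $O_P(1)$. So are $|We|$ and $|W\TT e|$, and thus $\sup_r|U'(r)|=O_P(1)$. As in the proof of Theorem~\ref{normal}, $|z_r-(e-rNe)|=o_P(1)$, $e\TT N^2e=\sigma^2\Tr\{N^2\}+o_P(1)$ and $\Tr\{H_rW\}=-\Tr\{N\}+o(1)$. Consequently, uniformly in~$r$,
\begin{align*}
 U(r)&=e\TT Ne-\sigma^2\Tr\{N\}-r\bigl(|Ne|^2+e\TT N^2e\bigr)+o_P(1)\\
 &=\sigma^2\cI\,(\xi_n-r)+o_P(1).\qedhere
\end{align*}
\end{proof}

Apart from the restriction to~$\Theta$, the limit of $\hat\rho_W$ is unbiased and has the smallest possible variance. The corresponding limit of $\hat\rho_{\rm ML}$ is strictly less than~$\xi$, whatever the value of~$\xi$. This gives an exact form to the negative bias described in~\cite{BR}.

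\section{Estimation using transformed residuals}\label{adaptive}

We return to general $W$ and~$F$. The vector~$a$ is not available in the original model, but a substitute for~$v$ is obtained by applying an estimate of $\phi/\iota$ to the residuals. We estimate~$\phi$ by a penalized series method, following the idea used in \cite{Cox,Newey,Rob,LR}.

Fix smooth functions $g_1,g_2,\dots$ of compact support, with $|g_j|,|g_j'|,|g_j''|\le1$, whose linear span is uniformly dense in the continuous functions vanishing at infinity. Let $k:=1+\lfloor\log(1/\eta)\rfloor$. For $j,l\le k$, put
\[
 \hat\Gamma_{jl}:=\frac1n\sum_i g_j(e_i)g_l(e_i),\qquad \hat\mu_j:=\frac1n\sum_i g_j'(e_i),\qquad \hat\alpha:=(\hat\Gamma+k^{-1}I)^{-1}\hat\mu ,
\]
and define
\[
 \hat\phi:=\sum_{j\le k}\hat\alpha_jg_j,\qquad \hat\iota:=\hat\mu\TT\hat\alpha,\qquad \hat v:=(I-H_*)\hat\phi(e)/\hat\iota,\qquad \hat S:=S(\hat v,e).
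\]
If $\hat\iota=0$, replace it by~$1$. Write $S^*$ for the statistic $S(v,e)$ in $\cG_n(J)$, at the same value of~$\rho$.

\begin{lemma}\label{plugin}
Under (A1)--(A3), $\hat\iota\to\iota$ in probability, and $\hat S\approx S^*$.
\end{lemma}

\begin{proof}
Let $\Gamma_{jl}:=\ex g_j(\nu_1)g_l(\nu_1)$ and $\mu_j:=\ex g_j'(\nu_1)=\ex\phi(\nu_1)g_j(\nu_1)$. Put $\alpha:=(\Gamma+k^{-1}I)^{-1}\mu$ and $\phi_k:=\sum_j\alpha_jg_j$. The vector~$\alpha$ minimizes $\int(\phi-\sum_j\alpha_jg_j)^2\,dF+|\alpha|^2/k$. Since $k\to\infty$, it follows that $\phi_k\to\phi$ in $L^2(F)$, and that $\mu\TT\alpha=\int\phi\phi_k\,dF\to\iota$.

We have $n^{-1}\sum_i|\delta_i|\le n^{-1/2}|\delta|$ and $n^{-1/2}\le\eta$. Each entry of $\hat\Gamma-\Gamma$ and $\hat\mu-\mu$ thus has mean absolute value $O(\eta)$. Both inverse matrices have norm at most~$k$, and so
\[
 |\alpha|\le k^{3/2},\qquad |\hat\alpha-\alpha|=O_P(k^5\eta).
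\]
In particular, $\hat\iota\to\iota$ in probability.

Let $u$ be the image under $I-H_*$ of $We$, or of a column of $X$ or~$WX$. Then $u\TT\bone=0$, and both $u$ and~$\delta$ are flat random vectors, as defined in Appendix~\ref{Aflat}. By Taylor's theorem,
\[
 u\TT g_j(e)=u\TT g_j(\nu)+\mu_j\,u\TT\delta+\epsilon_j,
\]
where
\[
 |\epsilon_j|\le\Bigl|\sum_iu_i\delta_i\{g_j'(\nu_i)-\mu_j\}\Bigr|+|\delta|^2\max_i|u_i| .
\]
Because $u\TT\bone=0$, any function~$g$ in an expression $u\TT g(\nu)$ may be centred. Lemma~\ref{flat}(a)--(c) then gives
\[
 \sum_j|\epsilon_j|=O_P(k\eta^{1/2}),\qquad \sum_j|u\TT g_j(\nu)|=O_P(k),\qquad u\TT(\phi_k-\phi)(\nu)=o_P(1).
\]
Multiply the expansion by~$\hat\alpha_j$ and sum over~$j$. As $k$ is only logarithmic in~$1/\eta$, we get $u\TT\hat\phi(e)=u\TT\phi(\nu)+\iota\,u\TT\delta+o_P(1)$. Thus
\[
 \hat S=S\bigl((I-H_*)(\phi(\nu)/\iota+\delta),e\bigr)+o_P(1).
\]
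In $\cG_n(J)$, we have $v=(I-H_*)(b+\delta)$, and Lemma~\ref{flat}(d) gives $\hat S\approx S^*$.
\end{proof}

Both $v\TT Ne=v\TT We-(X\TT v)\TT X\TT We$ and $|Ne|^2=|We|^2-|X\TT We|^2$ are continuous functions of~$S$. Lemma~\ref{plugin} and \eqref{xin} therefore yield an efficient estimator in closed form.

\begin{corollary}\label{attain}
Under the conditions of Theorem~\ref{normal},
\[
 \tilde\rho:=\frac{\hat\iota\,\hat v\TT Ne-\Tr\{N\}}{\Tr\{N^2\}+\hat\iota\,|Ne|^2}\ \to\ \cN(\rho,1/\cI)\quad\mbox{in distribution.}
\]
\end{corollary}

If $\tilde\rho$ is truncated at a level that grows slowly enough, its first two moments converge as well. Equality in Theorem~\ref{variance} is thus attained in this setting.

\paragraph{The minimax estimator.}
For a prior~$\pi$ on~$\Theta$, the posterior mean in the normal experiment is
\[
 d_\pi(S,\iota):=\int r\,e^{\ell(r;S,\iota)}\pi(dr)\Big/\int e^{\ell(r;S,\iota)}\pi(dr).
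\]
These functions are bounded and locally Lipschitz in $(S,\iota)$, uniformly in $n$ and~$\pi$. For each $J'\ge1$, the laws in $\cG_n(J')$ are mutually absolutely continuous, and are continuous in total variation on the compact set~$\Theta$. By Wald's minimax theorem \cite{Wald}, there is a least favourable prior $\pi(n,J')$. Its Bayes risk is $R_n^*(J')$, and its posterior mean, being the unique Bayes rule, is minimax. The prior does not involve~$\sigma$. Let $\hat J$ be $\max\{1,\hat\iota|e|^2/n\}$, rounded up to a multiple of~$1/n$, and set
\begin{equation}\label{rhohat}
 \hat\rho:=d_{\pi(n,\hat J)}(\hat S,\hat\iota).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The estimator depends only on~$e$, so its risk does not involve~$\beta$. Fix a sequence $\rho_n\in\Theta$ of true values. By Lemma~\ref{plugin}, $\hat J\to J$ in probability. Some care is needed, because we have no continuity of $\pi(n,J')$ in~$J'$. Write $d_{n,J'}:=d_{\pi(n,J')}(\cdot,\iota)$.

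First let $J_n\to J$ be deterministic. Construct $\cG_n(J_n)$ and $\cG_n(J)$ from the same standard normal vectors and the same~$\sigma$. Their statistics~$S$ then differ by~$o_P(1)$, by Lemma~\ref{flat}(a). Hence the risk of a posterior mean differs by $o(1)$ between the two experiments, uniformly in $\pi$ and~$\rho$. It follows that $R_n^*(J_n)=R_n^*(J)+o(1)$, and that the maximal risk of $d_{n,J_n}(S^*)$ in $\cG_n(J)$ is $R_n^*(J)+o(1)$. Since $d_{n,J}(S^*)$ is the posterior mean for $\pi(n,J)$, the excess Bayes risk of $d_{n,J_n}(S^*)$ for that prior is
\[
 \int\ex_\rho\{d_{n,J_n}(S^*)-d_{n,J}(S^*)\}^2\,\pi(n,J)(d\rho),
\]
and this must tend to zero. The integrand thus tends to zero along some sequence~$\rho_n'$. The Kullback--Leibler divergence $\ex_{\rho_n}\{\ell(\rho_n)-\ell(\rho_n')\}$ is bounded, by~\eqref{braces}. So the laws under~$\rho_n$ are contiguous to those under~$\rho_n'$, and the integrand also tends to zero along~$\rho_n$. By Lemma~\ref{plugin}, in the original model,
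\begin{equation}\label{stable}
 \ex_{\rho_n}\{d_{n,J_n}(\hat S)-d_{n,J}(\hat S)\}^2\to0\quad\mbox{whenever }J_n\to J .
\end{equation}

Choose $\epsilon_n\to0$ such that $|\hat J-J|\le\epsilon_n$ with probability tending to~$1$. On any compact set, and for any $\epsilon>0$, the family $\{d_{n,J'}:|J'-J|\le\epsilon_n\}$ contains an $\epsilon$-net for the supremum norm whose size is bounded in~$n$. Apply \eqref{stable} to the members of the net, and use the tightness of~$\hat S$ and the convergence of~$\hat\iota$. This gives $\hat\rho=d_{n,J}(\hat S)+o_P(1)$. By Lemma~\ref{plugin} once more,
\[
 \ex_{\rho_n}(\hat\rho-\rho_n)^2=\ex_{\rho_n}\{d_{n,J}(S^*)-\rho_n\}^2+o(1)\le R_n^*(J)+o(1).
\]
As $\rho_n$ was arbitrary, this bounds the maximal risk. The reverse inequality follows from part~(ii).
\end{proof}

\section{Conclusion}

On a uniformly dense network, inference about~$\rho$ reduces asymptotically to the normal experiment~$\cG_n(J)$, which has one parameter and a sufficient statistic of dimension $4m+2$. Its minimax risk is the exact limit to precision, and can be attained without knowing the error law. When the design accounts for the large scale structure of the network, the experiment is a normal shift with an explicit variance. If the columns of $WX$ lie in the column space of~$X$, the network effects model is a reparametrization of~\eqref{model} \cite[Section~6]{BR}, and the same conclusions about~$\rho$ apply to it.

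Unlike \eqref{CR}, which holds for every~$n$ and every~$W$, our results are asymptotic and rely on (A1) and~(A2). We have not obtained a rate in Theorem~\ref{main}, and in general $R_n^*(J)$ and the least favourable prior have to be computed numerically.

\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Linear and bilinear forms in the errors}\label{Aflat}

Put $w_i:=H_{ii}^{1/2}$, so that $n^{-1/2}\le w_i\le\eta$ and $\sum_iw_i^2=m$. Call a vector~$x$ {\it flat\/} if $|x_i|\le cw_i$, and a matrix~$M$ flat if $|M_{ij}|\le cw_iw_j$. Flatness is preserved by sums, products and transposition. The matrices $W$, $Z_r$, $H$ and~$H_*$ are flat, as are the columns of~$X$. A {\it flat random vector\/} is one of the form $x+M\nu$, with $x$ and~$M$ flat. Part~(d) below is a version of the invariance principle for multilinear forms \cite{Rot}.

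\begin{lemma}\label{flat}
Let $x$ and~$M$ be flat, let $u,u'$ be flat random vectors, and let $(\zeta_i,\zeta_i')$ be independent and identically distributed centred pairs with finite variances.
\begin{enumerate}
\item[(a)] $\ex|x\TT\zeta|\le c\|\zeta_1\|_{L^2}$ and $\ex|\zeta\TT M\zeta'|\le c\|\zeta_1\|_{L^2}\|\zeta_1'\|_{L^2}$.
\item[(b)] The variables $u_i^2/w_i^2$ are uniformly integrable over $i$ and~$n$. Moreover, $\ex\max_i|u_i|\le c\eta^{1/2}$.
\item[(c)] If $g$ is bounded and $\ex g(\nu_1)=0$, then $\ex|\sum_iu_iu_i'g(\nu_i)|\le c\eta\sup|g|$.
\item[(d)] Fix the law of the pairs. Let $S_n$ be a vector of fixed dimension, whose components are linear or bilinear forms in $\zeta,\zeta'$ (quadratic forms included) with flat coefficients. Let $S_n'$ be the same vector, computed from normal pairs with the same covariance matrix. Then $S_n\approx S_n'$.
\end{enumerate}
\end{lemma}

\begin{proof}
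(a) The first bound is immediate. In $\zeta\TT M\zeta'$, off-diagonal terms with different index sets are orthogonal, so their sum has $L^2$ norm at most $\sqrt2\|M\|_F\|\zeta_1\|_{L^2}\|\zeta_1'\|_{L^2}$. For the diagonal terms, use $\sum_i|M_{ii}|\le c$.

(b) Split $\nu_j$ into a bounded centred part and a centred part of small variance. The contribution of the first to $u_i/w_i$ has bounded fourth moment, and that of the second has small variance. This gives uniform integrability. Symmetrization, followed by the fourth moment bound for sums with random signs, gives
\[
 \ex\max_i|(M\nu)_i|\le2\,\ex\Bigl\{3\sum_i\Bigl(\sum_jM_{ij}^2\nu_j^2\Bigr)^2\Bigr\}^{1/4}\le c\Bigl(\sum_iw_i^4\Bigr)^{1/4}\le c\eta^{1/2}.
\]

(c) Assume that $|g|\le1$. Put $\nu_0=w_0=1$, so that $u_i$ and~$u_i'$ are linear in $\nu_0,\dots,\nu_n$. Deleting the terms in~$\nu_i$ from $u_i$ and~$u_i'$ changes the sum by $O(\sum_iw_i^3)=O(\eta)$ in~$L^1$. What remains is
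\[
 \sum_i\sum_{j,l\ne i}c_{ijl}\,g(\nu_i)\nu_j\nu_l,\qquad |c_{ijl}|\le cw_i^2w_jw_l .
\]
Two terms with $j\ne l$ are orthogonal, unless they have the same set of non-zero indices. Their sum therefore has $L^2$ norm $O((\sum_iw_i^4)^{1/2})=O(\eta)$. The sum of the terms with $j=l$ has $L^1$ norm at most $\sum_j\ex\nu_j^2\,(\sum_{i\ne j}c_{ijj}^2)^{1/2}=O(\eta)$.

(d) Tightness follows from~(a). Also by (a), a centred change of size~$\epsilon$ in~$L^2$ to the pairs changes each form by $O(\epsilon)$ in~$L^1$. Normal pairs with close covariance matrices can be coupled to be close in~$L^2$. Hence we may assume that the original pairs are bounded. The diagonal part of each bilinear form then has variance $O(\sum_iw_i^4)=o(1)$, and it has the same mean in both models. Remove the diagonal parts, and replace the pairs by normal pairs one at a time. The vector of forms is affine in the $i$-th pair. Its slopes are independent of that pair, and have third absolute moments $O(w_i^3)$. Since the first two moments match, Taylor's theorem shows that the expectation of a test function with three bounded derivatives changes by $O(w_i^3)$ at step~$i$. The total change is $O(\eta)$.
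\end{proof}

\subsection{Expanding the likelihood}

The next proof follows Le Cam's square root expansion. The additional difficulty is that the shift of each coordinate depends on all the other coordinates.

\begin{lemma}\label{expansion}
Assume (A1)--(A3), and let $t:=\rho W\nu+K_\rho X\beta$, with $\beta$ bounded. Then
\[
 \sum_i\log\frac{f(\nu_i-t_i)}{f(\nu_i)}=\phi(\nu)\TT t-\tfrac12\iota|t|^2+o_P(1).
\]
\end{lemma}

\begin{proof}
The vector~$t$ is a flat random vector, so $|t|=O_P(1)$ and $\max_i|t_i|=o_P(1)$. Because $W_{ii}=0$, $t_i$ is independent of~$\nu_i$.

Under (A3), $s:=\sqrt f$ is absolutely continuous, with $s'=-\phi s/2\in L^2(\mathbb R)$. Put $h(x,z):=s(x-z)/s(x)-1$. As $z\to0$,
\[
 \bar h(z):=\ex h(\nu_1,z)=-\tfrac12\|s(\cdot-z)-s\|_{L^2(\mathbb R)}^2=-\tfrac18\iota z^2(1+o(1)).
\]
Let $G(x,z):=h(x,z)-\bar h(z)-z\phi(x)/2$. This has mean zero under~$F$, and vanishes at $z=0$. The function $s(x)\{h(x,z)-z\phi(x)/2\}$ has $z$-derivative $s'(x)-s'(x-z)$, and centring does not increase an $L^2$ norm. Hence
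\begin{equation}\label{lip}
 \|G(\cdot,z)-G(\cdot,z')\|_{L^2(F)}\le|z-z'|\,\omega(|z|\vee|z'|),
\end{equation}
where $\omega(\epsilon):=\sup_{|z|\le\epsilon}\|s'(\cdot-z)-s'\|_{L^2(\mathbb R)}$ is bounded, and tends to zero with~$\epsilon$.

Write $G_i:=G(\nu_i,t_i)$. By \eqref{lip} and Lemma~\ref{flat}(b),
\begin{equation}\label{diag}
 \sum_i\ex G_i^2\le\sum_i\ex\{t_i^2\omega(|t_i|)^2\}\to0 .
\end{equation}
For $i\ne j$, put $t_{ij}:=t_i-\rho W_{ij}\nu_j$ and $G_{ij}:=G(\nu_i,t_{ij})$. Then $G_{ij}$ does not involve~$\nu_j$, while $G_j$ and~$G_{ji}$ have mean zero when $\nu_j$ alone is integrated out. Using this also with $i$ and~$j$ exchanged, we get
\[
 \ex G_iG_j=\ex\{(G_i-G_{ij})(G_j-G_{ji})\}.
\]
By~\eqref{lip},
\[
 \ex(G_i-G_{ij})^2\le C^2n^{-2}\,\ex\{\nu_j^2\,\omega(|t_i|\vee|t_{ij}|)^2\}=o(n^{-2}),
\]
uniformly in $i$ and~$j$, since $t_i$ and~$t_{ij}$ have second moments $O(\eta^2)$. Together with~\eqref{diag}, this gives $\ex(\sum_iG_i)^2\to0$. Hence, with $h_i:=h(\nu_i,t_i)$,
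\[
 \sum_ih_i=\tfrac12\phi(\nu)\TT t-\tfrac18\iota|t|^2+o_P(1),\qquad \sum_i\{h_i-\tfrac12t_i\phi(\nu_i)\}^2=o_P(1).
\]

By independence, $\sum_it_i^2\phi(\nu_i)^2 1\{|\phi(\nu_i)|>\Lambda\}$ has mean $\ex|t|^2\int_{|\phi|>\Lambda}\phi^2\,dF$, which is uniformly small for large~$\Lambda$. Applying Lemma~\ref{flat}(b) and~(c) to the bounded part of~$\phi^2$, we deduce that $\max_i|t_i\phi(\nu_i)|=o_P(1)$ and $\sum_it_i^2\phi(\nu_i)^2=\iota|t|^2+o_P(1)$. Thus $\max_i|h_i|=o_P(1)$ and $\sum_ih_i^2=\iota|t|^2/4+o_P(1)$. The sum in the lemma is
\[
 2\sum_i\log(1+h_i)=2\sum_ih_i-\sum_ih_i^2+o_P(1),
\]
and the result follows.
\end{proof}

\subsection{From likelihoods to risks}

The last lemma is a standard argument of Le Cam's theory, in a form that does not require either sequence of experiments to converge.

\begin{lemma}\label{compare}
For two sequences of experiments with the same parameter set, let $L_n(\theta)$ and $L_n'(\theta)$ be the densities of the absolutely continuous parts of their laws, relative to reference probability measures. Suppose that, under the reference measures, $S_n\approx S_n'$ and
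\[
 L_n(\theta_n)=e^{\lambda_n(\theta_n,S_n)}+o_P(1),\qquad L_n'(\theta_n)=e^{\lambda_n(\theta_n,S_n')}
\]
for every sequence~$\theta_n$. Suppose that the functions $\lambda_n(\theta,\cdot)$ are bounded and equicontinuous on compact sets, uniformly in $n$ and~$\theta$, and that the $L_n'(\theta)$ have mean one and are uniformly integrable. Then the Bayes risks in the two experiments differ by~$o(1)$, uniformly over all priors, finite action sets and losses in~$[0,1]$.
\end{lemma}

\begin{proof}
For a prior~$\Pi$ and a loss~$l$, put $\Phi(L):=\min_d\int l(d,\theta)L(\theta)\,\Pi(d\theta)$. For $\Lambda>0$, the law at~$\theta$ exceeds the measure with density $L_n(\theta)\wedge\Lambda$ by a positive measure of mass $1-\ex\{L_n(\theta)\wedge\Lambda\}$. The Bayes risk therefore lies between
\[
 \ex\Phi(L_n\wedge\Lambda)\quad\mbox{and}\quad \ex\Phi(L_n\wedge\Lambda)+\sup_\theta\bigl(1-\ex\{L_n(\theta)\wedge\Lambda\}\bigr),
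\]
and likewise in the second experiment. Now $|\Phi(L)-\Phi(\tilde L)|\le\int|L-\tilde L|\,d\Pi$. For fixed~$\Lambda$, we may thus replace $L_n(\theta)$ in these bounds first by $e^{\lambda_n(\theta,S_n)}$ and then, by equicontinuity, by $L_n'(\theta)$. The error is $o(1)$, uniformly in $\Pi$ and~$l$. Finally, uniform integrability makes $\sup_{n,\theta}(1-\ex\{L_n'(\theta)\wedge\Lambda\})$ tend to zero as $\Lambda\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} A.~D. Barbour and G.~Reinert (2021). Estimating the correlation in network disturbance models. {\it J. Complex Networks\/} {\bf 9}, cnab028; arXiv:2011.08290.
\bibitem{BM} B.~B. Bhattacharya and S.~Mukherjee (2018). Inference in Ising models. {\it Bernoulli\/} {\bf 24}, 493--525.
\bibitem{CRo} D.~G. Chapman and H.~Robbins (1951). Minimum variance estimation without regularity assumptions. {\it Ann. Math. Statist.\/} {\bf 22}, 581--586.
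\bibitem{Cox} D.~D. Cox (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. {\it Ann. Inst. Statist. Math.\/} {\bf 37}, 271--288.
\bibitem{Dor} P.~Doreian (1989). Network autocorrelation models: problems and prospects. In {\it Spatial Statistics: Past, Present, and Future\/} (D.~A. Griffith, ed.).
\bibitem{GL} R.~D. Gill and B.~Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli\/} {\bf 1}, 59--79.
\bibitem{Har} D.~A. Harville (1974). Bayesian inference for variance components using only error contrasts. {\it Biometrika\/} {\bf 61}, 383--385.
\bibitem{HL} A.~Hayes and K.~Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
\bibitem{LC} L.~Le Cam (1986). {\it Asymptotic Methods in Statistical Decision Theory.} Springer.
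\bibitem{LR} J.~Lee and P.~M. Robinson (2020). Adaptive inference on pure spatial models. {\it J. Econometrics\/} {\bf 216}, 375--393.
\bibitem{Lee} L.-F. Lee (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. {\it Econometrica\/} {\bf 72}, 1899--1925.
\bibitem{MH} F.~Martellosio and G.~Hillier (2019). Adjusted QMLE for the spatial autoregressive parameter. arXiv:1909.08141.
\bibitem{MN} M.~S. Mizruchi and E.~J. Neuman (2008). The effect of density on the level of bias in the network autocorrelation model. {\it Social Networks\/} {\bf 30}, 190--200.
\bibitem{MBCB} S.~Mukherjee, S.~Bhowal, A.~Chatterjee and B.~B. Bhattacharya (2026). Ising models on inhomogeneous random graphs: inference, local asymptotic minimaxity, and limit of experiments. arXiv:2606.07065.
\bibitem{Newey} W.~K. Newey (1988). Adaptive estimation of regression models via moment restrictions. {\it J. Econometrics\/} {\bf 38}, 301--339.
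\bibitem{Ord} K.~Ord (1975). Estimation methods for models of spatial interaction. {\it J. Amer. Statist. Assoc.\/} {\bf 70}, 120--126.
\bibitem{Rob} P.~M. Robinson (2010). Efficient estimation of the semiparametric spatial autoregressive model. {\it J. Econometrics\/} {\bf 157}, 6--17.
\bibitem{Rot} V.~I. Rotar' (1979). Limit theorems for polylinear forms. {\it J. Multivariate Anal.\/} {\bf 9}, 511--530.
\bibitem{Smith} T.~E. Smith (2009). Estimation bias in spatial models with strongly connected weight matrices. {\it Geographical Analysis\/} {\bf 41}, 307--332.
\bibitem{Tor} E.~Torgersen (1991). {\it Comparison of Statistical Experiments.} Cambridge University Press.
\bibitem{Wald} A.~Wald (1950). {\it Statistical Decision Functions.} Wiley.
\bibitem{WJ} W.~W. Wang and A.~Jadbabaie (2025). Weak identification in peer effects estimation. arXiv:2508.04897.
\bibitem{XM} Y.~Xu and S.~Mukherjee (2022). Inference in Ising models on dense regular graphs. arXiv:2210.13178.
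\end{thebibliography}

\end{document}
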